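\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\bmin}{\beta_{\min}}

\begin{document}

\title{Robust Matching Pursuit from a Single Chernoff Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Caramanis and Mannor showed that a sparse regression vector can be estimated from adversarially corrupted covariates and responses by thresholding trimmed inner products. We give a short, self-contained proof of their guarantee. A one-line inequality bounds the trimmed inner product, for all corruptions at once, by a sum of independent functions of the clean data, and one Chernoff bound controls that sum. No estimate of sample maxima or quantiles is needed, and no concentration theorem is quoted. The same argument improves the factor $\log p$ in the corruption term to the logarithm of the inverse outlier fraction. We also show that the printed statement of the original theorem needs two corrections; in particular, the valid condition for support recovery is the one reached at the end of the original proof.
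\end{abstract}

\section{Introduction}

Sparse regression asks for a vector $\beta^*\in\R^p$ with $k$ nonzero entries, given noisy linear measurements that may be far fewer than $p$. When an adversary can alter covariates as well as responses, even one altered measurement can ruin an estimator based on least squares. Robust Matching Pursuit (RoMP), due to Chen, Caramanis and Mannor \cite{CCM}, is a direct remedy. It correlates each column of the design with the response, leaves out the $n_1$ largest products, and keeps the $k$ columns that score highest. The main theorem of \cite{CCM} bounds its error and gives conditions for support recovery. With $n$ authentic samples and coefficients of comparable size, these conditions allow on the order of $n/(\sqrt k\log p)$ outliers.

The obstacle in the analysis is that the retained products are dependent, since both the adversary and the trimming rule look at the whole sample. The usual way around it is to control the clean sum, and then to control separately the size of the terms that were removed or inserted. We do both at once. If $z_i$ are the clean products and $\tau\ge0$ is any number, then
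\[
\text{corrupted trimmed sum}\;\le\;3n_1\tau+\sum_i\bigl(|z_i+\tau|-\tau\bigr).
\]
The map $z\mapsto|z+\tau|-\tau$ folds the real line at $-\tau$. It never increases absolute values, and for large $\tau$ it hardly moves the mean. So the right side can be treated just as one would treat an ordinary inner product of clean data.

{\bf Paper Contributions:}
\begin{enumerate}
\item We derive the guarantees for RoMP from this inequality and one exponential moment. The proof is complete in Section \ref{sec:proofs}, covers both corruption models of \cite{CCM}, and lets the corrupted positions depend on the data.
\item With no additional step, we obtain a smaller corruption term. In the setting above, the tolerated number of outliers becomes of order $n/(\sqrt k\log 2k)$, whatever the dimension.
\item We correct two points in the printed theorem. Its hypothesis on the smallest coefficient is too weak, and its error bound fails in a degenerate case without outliers. The appendix gives a counterexample for each.
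\end{enumerate}

\section{Problem Setup}

The model and the algorithm are those of \cite{CCM}. Let $1\le k<p$, $1\le n\le p$, $n_1\ge0$ and $N=n+n_1$. The support $\Lambda^*$ of $\beta^*$ has size $k$, and $\bmin=\min_{j\in\Lambda^*}|\beta_j^*|$. The clean data are $\bar X\in\R^{N\times p}$ and $\bar y=\bar X\beta^*+\xi$. We observe a corrupted version $(X,y)$. A random variable $a$ is $s$-sub-Gaussian if $\E e^{ta}\le e^{s^2t^2/2}$ for every real $t$.

\begin{defn}[Sub-Gaussian Design]
All entries of $\bar X$ and $\xi$ are independent and centered. Each $\sqrt n\,\bar X_{ij}$ is $1$-sub-Gaussian with variance $1$, and each $\sqrt n\,\xi_i$ is $\sigma$-sub-Gaussian.
\end{defn}

\begin{defn}[Distributed Corruption]
After seeing the clean data, the adversary overwrites up to $n_1/2$ entries of $\bar y$ and up to $n_1/2$ entries in every column of $\bar X$.
\end{defn}

\begin{defn}[Row Corruption]
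The adversary overwrites up to $n_1$ rows of $(\bar X,\bar y)$, or adds $n_1$ arbitrary rows to a clean sample of size $n$.
\end{defn}

For $q\in\R^N$, let $T(q)$ be the sum of the $n$ entries of $q$ that are smallest in absolute value. RoMP computes
\[
h_j=T(X_{1j}y_1,\dots,X_{Nj}y_N),\qquad j=1,\dots,p.
\]
Its output $\hat\beta$ keeps the $k$ entries of $h$ that are largest in absolute value and is zero elsewhere. Ties may be broken in any way in both steps.

We write
\[
\rho=\sqrt{\|\beta^*\|_2^2+\sigma^2},\qquad
\gamma=\frac{\rho^2}{\|\beta^*\|_2^2}=1+\frac{\sigma^2}{\|\beta^*\|_2^2}.
\]
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, which in conditions on $n$ and $n_1$ are taken suitably small or large.

\section{Related Work}

The original proof \cite{CCM} (see also the conference version \cite{CCMicml}) writes $h_j$ as the authentic sum, minus the trimmed inliers, plus the surviving outliers. It splits the authentic sum again into squares and cross terms. Three probabilistic estimates then enter: concentration for squares, concentration for products of independent variables, and a bound on sub-Gaussian maxima. The first two are taken from \cite{LW}. They are applied on the set of uncorrupted indices, which calls for a further argument when that set depends on the data. Our proof uses neither splitting, and one estimate takes the place of all three.

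Later analyses mostly concern means trimmed at both ends. Liu, Li and Caramanis \cite{LLC} combine such means with iterative thresholding, and remove the dependence of the error on $\|\beta^*\|_2$. The shortest arguments we know for trimmed means, such as \cite[Theorem 1]{NT} and the recent \cite[Lemma S1]{WLS}, still need two inputs: the deviation of the clean mean, and the largest clean deviation. The second is what brings $\log p$ into the corruption term.

Sharper dependence on the outlier fraction $\epsilon$ is known through longer arguments. Lugosi and Mendelson \cite{LM} locate empirical quantiles and then apply Bernstein's inequality to a truncated sample. Oliveira, Orenstein and Rico \cite{OOR} apply it conditionally on order statistics. For sub-exponential data these results give a term $\epsilon\log(1/\epsilon)$, so the form of our improvement is not new. Their estimators differ from $T$, and they trim by an amount that depends on the confidence level.

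Bounding a sum of order statistics by an independent sum with a free threshold is an idea familiar from the variational formula for conditional value-at-risk \cite{RU} and its use in deviation bounds \cite{Brown}. Lemma \ref{lem:fold} is an inequality of this kind for signed sums that are corrupted and then trimmed by magnitude; we have not seen it elsewhere. The moment generating function calculations are textbook material \cite[Chapter 2]{Wainwright}, and the final thresholding step is standard. We write both out in full.

\section{Performance Guarantees for RoMP}

All the guarantees are expressed through one error level,
\begin{equation}\label{eq:delta}
\delta=32\rho\left(\sqrt{\frac{\log p}{n}}+\frac{\log p+n_1\ell}{n}\right),
\qquad \ell=1+\log\frac{N}{n_1+1}.
\end{equation}
Since $n_1+1\le N\le n(n_1+1)$, we have $1\le\ell\le1+\log n\le3\log p$.

\subsection{Distributed Corruption}

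\begin{thm}\label{thm:main}
Assume the sub-Gaussian design. With probability at least $1-p^{-2}$, the following statements hold for every distributed corruption.

(1) $\|\hat\beta-\beta^*\|_2\le2\sqrt{2k}\,\delta$. In particular, if $n_1\ge1$ or $\log p\le n$, then
\begin{equation}\label{eq:l2}
\|\hat\beta-\beta^*\|_2\lesssim\|\beta^*\|_2\sqrt\gamma\left(\sqrt{\frac{k\log p}{n}}+\frac{n_1\sqrt k\log p}{n}\right).
\end{equation}

(2) The support of $\hat\beta$ is $\Lambda^*$ if $\bmin>2\delta$. In particular, it suffices that
\begin{equation}\label{eq:supp}
n\gtrsim\frac{\rho^2}{\bmin^2}\log p
\qquad\text{and}\qquad
\frac{n_1}{n}\lesssim\frac{\bmin}{\rho\log p}.
\end{equation}
When $\bmin^2\gtrsim\|\beta^*\|_2^2/k$, it therefore suffices that
\begin{equation}\label{eq:flat}
n\gtrsim k\gamma\log p
\qquad\text{and}\qquad
\frac{n_1}{n}\lesssim\frac{1}{\sqrt{k\gamma}\,\log p}.
\end{equation}
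\end{thm}

The following remarks compare this with the main theorem of \cite{CCM}.
\begin{enumerate}
\item The bound \eqref{eq:l2} is part (1) of that theorem. The only case it leaves out is $n_1=0$ with $p>e^n$. There \eqref{eq:l2} can be false (see the appendix), while the bound $2\sqrt{2k}\,\delta$ still holds.

\item The conditions \eqref{eq:supp} are exactly those obtained at the end of the proof of part (2) in \cite{CCM}. The printed statement instead assumes \eqref{eq:flat} together with $\bmin^2\ge\rho^2(\log p)/n$. These assumptions do not imply the second half of \eqref{eq:supp}, and the appendix shows that no estimator can guarantee recovery under them. We thus prove part (2) in its corrected form.

\item If $\epsilon=n_1/n\in(0,1/2]$, the corruption term in \eqref{eq:delta} is $O(\rho\,\epsilon\log(1/\epsilon))$. When $\bmin^2\gtrsim\|\beta^*\|_2^2/k$ and $\gamma\lesssim1$, recovery therefore holds for $n\gtrsim k\log p$ and $\epsilon\lesssim1/(\sqrt k\log2k)$.

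\item As in \cite{CCM}, $n_1$ need only be an upper bound on the amount of corruption. If $k$ is only an upper bound on $|\Lambda^*|$, the proof gives part (1) unchanged, and gives a support containing $\Lambda^*$ in part (2).
\end{enumerate}

\subsection{Row Corruption}

\begin{cor}\label{cor:row}
Theorem \ref{thm:main} remains true with row corruption in place of distributed corruption.
\end{cor}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

The adversary and the trimming enter only through the following lemma.

\begin{lem}[Folding]\label{lem:fold}
If $q,z\in\R^N$ agree in at least $n$ coordinates, then for every $\tau\ge0$,
\[
T(q)\le3n_1\tau+\sum_{i=1}^N\bigl(|z_i+\tau|-\tau\bigr).
\]
\end{lem}

\begin{proof}
Let $\Omega$ be the $n$ indices retained by $T$, and let $\mca$ be $n$ indices where $q$ and $z$ agree. Then
\[
T(q)+n\tau\;\le\;\sum_{i\in\Omega}|q_i+\tau|
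\;\le\;\sum_{i\in\mca}|q_i+\tau|+2n_1\tau
\;\le\;\sum_{i=1}^N|z_i+\tau|+2n_1\tau .
\]
The middle inequality holds at $\tau=0$ by the choice of $\Omega$. It persists for $\tau>0$ because at most $2n_1$ terms are not common to the two sums, and each changes by at most $\tau$. Now subtract $n\tau=N\tau-n_1\tau$.
\end{proof}

Fix a column $j$, and put
\[
z_i=\frac{n\bar X_{ij}\bar y_i}{4\rho},\qquad
q_i=\frac{nX_{ij}y_i}{4\rho},\qquad
\mu=\frac{\beta_j^*}{4\rho}.
\]
The $z_i$ are independent with mean $\mu$, and $|\mu|\le1/4$. For every corruption, $q$ and $z$ agree in at least $n$ coordinates, and $h_j-\beta_j^*=(4\rho/n)(T(q)-n\mu)$.

\emph{1) An exponential moment.}
We have $z_i=ab/4$, where $a=\sqrt n\,\bar X_{ij}$ and $b=\sqrt n\,\bar y_i/\rho$ are both $1$-sub-Gaussian. For $b$ this follows by multiplying the moment generating functions of its independent summands. With $g$ an independent standard normal variable,
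\[
\E e^{a^2/4}=\E e^{ga/\sqrt2}\le\E e^{g^2/4}=\sqrt2,
\]
and likewise for $b$. Since $|ab|\le(a^2+b^2)/2$, convexity gives
\begin{equation}\label{eq:moment}
\E e^{|z_i|}\le\tfrac12\E e^{a^2/4}+\tfrac12\E e^{b^2/4}\le2 .
\end{equation}

\emph{2) The Chernoff bound.}
Let $\tau\ge0$ and $w_i=|z_i+\tau|-\tau$. By the triangle inequality and $2x\le e^x$,
\[
|w_i|\le|z_i|,\qquad
w_i=z_i+2\max(0,-z_i-\tau)\le z_i+e^{|z_i|-\tau}.
\]
For $0<\lambda\le1$, the exponential series gives $e^{\lambda w}\le1+\lambda w+\lambda^2e^{|w|}$. With \eqref{eq:moment}, this yields
\[
\E e^{\lambda w_i}\le\exp\bigl(\lambda(\mu+2e^{-\tau}+2\lambda)\bigr).
\]
Let $L=4\log p$. Markov's inequality for $\prod_ie^{\lambda w_i}$ shows that $\sum_iw_i\le N(\mu+2e^{-\tau}+2\lambda)+L/\lambda$ with probability at least $1-p^{-4}$. This event depends on the clean data alone. On it, Lemma \ref{lem:fold} gives, for every corruption,
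\[
T(q)-n\mu\le n_1\mu+3n_1\tau+2Ne^{-\tau}+2N\lambda+L/\lambda .
\]
Choose $\tau=\ell-1$ and $\lambda=\sqrt{L/(n+L)}$. Then $Ne^{-\tau}=n_1+1$, $N\lambda\le n_1+\sqrt{nL}$ and $L/\lambda\le\sqrt{nL}+L$. As $L\ge2$, we obtain
\[
T(q)-n\mu\le5n_1\ell+3\sqrt{nL}+2L\le\frac{n\delta}{4\rho},
\]
that is, $h_j-\beta_j^*\le\delta$. The same argument for $(-q,-z)$ bounds $\beta_j^*-h_j$. Over all columns and both signs, the failure probability is at most $2p^{-3}\le p^{-2}$. Outside this event, $\|h-\beta^*\|_\infty\le\delta$.

\emph{3) Selection.}
An index with $|h_j|>\delta$ must lie in $\Lambda^*$. There are thus at most $k$ such indices, and RoMP keeps them all. Hence $\|\hat\beta-h\|_\infty\le\delta$, and
\[
\|\hat\beta-\beta^*\|_\infty\le2\delta .
\]
The vector $\hat\beta-\beta^*$ has at most $2k$ nonzero entries, so its $\ell_2$ norm is at most $2\sqrt{2k}\,\delta$. If $\bmin>2\delta$, then the $k$-sparse vector $\hat\beta$ is nonzero throughout $\Lambda^*$, so its support is $\Lambda^*$.

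For the particular cases, recall that $\ell\le3\log p$. If $n_1\ge1$ or $\log p\le n$, then
\[
\delta\lesssim\rho\left(\sqrt{\frac{\log p}{n}}+\frac{n_1\log p}{n}\right),
\]
which gives \eqref{eq:l2}. The same estimate shows that \eqref{eq:supp} implies $\bmin>2\delta$, because $\bmin\le\rho$ and so \eqref{eq:supp} forces $\log p\le n$. Finally, $\bmin^2\gtrsim\|\beta^*\|_2^2/k$ means $\rho^2/\bmin^2\lesssim k\gamma$, and then \eqref{eq:flat} implies \eqref{eq:supp}. \qed

\subsection{Proof of Corollary \ref{cor:row}}

The proof above used the corruption model only to ensure that $q$ and $z$ agree in $n$ coordinates. This is also true when $n_1$ rows are overwritten. If the rows are added instead, draw $n_1$ further independent clean rows and regard these as the overwritten ones. The order of the rows is immaterial, since ties were arbitrary. \qed

\section{Conclusion}

Folding the clean products at a fixed level gives an independent sum that dominates the trimmed inner product under every corruption. The analysis of RoMP then reduces to the Chernoff calculation one would make with no outliers at all, and the corruption term no longer depends on the dimension. Since Lemma \ref{lem:fold} is deterministic, it applies equally to the trimmed inner products used by the other estimators in \cite{CCMicml}.

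\begin{thebibliography}{99}

\bibitem{Brown}
D.~B. Brown. Large deviations bounds for estimating conditional value-at-risk. \emph{Operations Research Letters}, 35:722--730, 2007.

\bibitem{CCM}
Y.~Chen, C.~Caramanis, and S.~Mannor. Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725, 2013.

\bibitem{CCMicml}
Y.~Chen, C.~Caramanis, and S.~Mannor. Robust sparse regression under adversarial corruption. In \emph{Proc. ICML}, PMLR 28(3):774--782, 2013.

\bibitem{LLC}
L.~Liu, T.~Li, and C.~Caramanis. High dimensional robust $M$-estimation: Arbitrary corruption and heavy tails. arXiv:1901.08237, 2019.

\bibitem{LW}
P.-L. Loh and M.~J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. \emph{Annals of Statistics}, 40:1637--1664, 2012.

\bibitem{LM}
G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. \emph{Annals of Statistics}, 49:393--410, 2021.

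\bibitem{NT}
L.~Niss and A.~Tewari. What you see may not be what you get: UCB bandit algorithms robust to $\varepsilon$-contamination. arXiv:1910.05625, 2019.

\bibitem{OOR}
R.~I. Oliveira, P.~Orenstein, and Z.~F. Rico. Finite-sample properties of the trimmed mean. arXiv:2501.03694, 2025.

\bibitem{RU}
R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem{Wainwright}
M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem{WLS}
X.~Wu, R.~Liang, and J.~Q. Shi. Byzantine-robust sparse regression with missing covariates. arXiv:2610.35321, 2026.

\end{thebibliography}

\appendix[Two Corrections to the Original Statement]

These examples justify the first two remarks after Theorem \ref{thm:main}. They play no part in its proof.

\emph{The smallest coefficient.}
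We use the standard two-point argument for lower bounds under contamination. Take Gaussian design and noise, with $p=n$, $k=2$, $\sigma=1$, $n_1=2\lceil n^{3/4}\rceil$ and $t=n^{-1/3}$. Consider
\[
\beta=(1,t,0,0,\dots,0),\qquad \beta'=(1,0,t,0,\dots,0).
\]
For large $n$, both vectors satisfy \eqref{eq:flat} and $\bmin^2\ge C\rho^2(\log p)/n$, whatever the constants.

Use the same $\bar X$ in the two models. Given $\bar X$, the responses $\bar y_i$ and $\bar y_i'$ are normal with variance $1/n$, and their total variation distance is at most $t\sqrt n\,|\bar X_{i2}-\bar X_{i3}|/\sqrt{2\pi}$. This has expectation at most $t$. We may therefore couple the responses, independently over rows, so that $\Pr(\bar y_i\ne\bar y_i')\le t$.

The expected number of disagreements is at most $Nt=o(n_1)$. With probability $1-o(1)$ there are at most $n_1/2$ of them, and then $(\bar X,\bar y')$ is an admissible observation under both $\beta$ and $\beta'$. The two supports differ. Hence every estimator can be made to return the wrong support, for one of the two vectors, with probability at least $1/2-o(1)$.

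\emph{The case without outliers.}
Take Gaussian design with $n_1=0$, $n=k=1$, $\sigma=0$ and $\beta^*=(1,0,\dots,0)$. Then $h_1=g^2$ for a standard normal $g$, so
\[
\|\hat\beta-\beta^*\|_2\ge\|\hat\beta\|_2-1\ge g^2-1 .
\]
As $p\to\infty$, this exceeds $\log p-1$ with probability $p^{-1/2-o(1)}>p^{-2}$. The right side of \eqref{eq:l2} is only $\sqrt{\log p}$.

\end{document}
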